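# Complexity Analysis of the Closing Rate of a Trust Funnel for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust funnel method for minimizing $f(x)$ subject to $c(x)=0$ discards its $k$th trial point unless $\|c(x_k)\|\le\theta_k$. The funnels $\{\theta_k\}$ within which approximate stationarity can be guaranteed in a bounded number of iterations are characterized. They are those for which $\sum_k h(\theta_k)$ diverges, where $h$ is an explicit function of the derivative bounds of the problem. For Lipschitz continuous Hessians, the condition is $\sum_k\theta_k^{1/3}=\infty$. A geometrically closing funnel is compatible with convergence if and only if the smoothness class is quasi-analytic, and even then exponentially many iterations are needed. For Lipschitz continuous Hessians and a funnel of fixed width $\epsilon_{feas}$, the complexity of reaching relative KKT error $\epsilon$ is shown to be $\Theta(\epsilon^{-3/2}+\epsilon^{-1}\epsilon_{feas}^{-1/3})$. This improves the bound $O(\epsilon^{-3/2}\epsilon_{feas}^{-1/2})$ known for two-phase methods.

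## 1. Introduction

This paper determines how quickly a trust funnel can close without making it impossible to solve an equality constrained optimization problem. A funnel is a nonincreasing upper bound on the constraint violation of the iterates. Gould and Toint [12] introduced it as a replacement for penalty functions and filters, and it continues to be used in the design of algorithms [3, 15].

The question arises from the two-phase method of Curtis, Robinson, and Samadi [9]. Their first phase seeks feasibility while also trying to reduce the objective. To obtain an $O(\epsilon^{-3/2})$ bound for this phase, they shrink the funnel after *every* successful step, including steps taken for the sake of the objective. When the constraint Jacobians have uniformly full rank, this closes the funnel geometrically (Remark 1.4). Optimality is left to a second phase, whose complexity is analyzed in a funnel of fixed width. Could better steps reach optimality inside the closing funnel? If not, which closing rates are possible, and what does a narrow funnel cost?

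Existing results do not answer these questions. For second-order methods that maintain $\epsilon_{feas}$-feasibility without a constraint qualification, the best published bound we know is $O(\epsilon^{-3/2}\epsilon_{feas}^{-1/2})$. It is due to Cartis, Gould, and Toint [7] and is also obtained in [9]; see [4, 8] for higher-order versions. Under a constraint qualification, Dimou and O'Neill [10] obtain $O(\max\{\epsilon^{-3/2},\epsilon_{feas}^{-1}\})$, with no funnel imposed on intermediate iterates. The lower bounds in [6] and [21] concern unrestricted queries, so they do not measure the cost of a funnel. For regular *inequality* constraints, strict feasibility can be maintained at no cost in the rate [14].

We show that a funnel $\{\theta_k\}$ can be followed to approximate stationarity exactly when an explicit series $\sum_k h(\theta_k)$ diverges (Theorem 4.6). Sufficiency needs only first derivatives and no constraint qualification. Necessity holds even with derivatives of any fixed order, a known convex objective, and well-conditioned Jacobians. For geometric funnels, the criterion turns out to be the Denjoy–Carleman condition for quasi-analyticity (Theorem 4.7). Hence, with Lipschitz Hessians as in [9], no choice of steps guarantees optimality in such a funnel. For that class we also find the exact order of the complexity for constant and polynomially closing funnels (Theorem 5.2).

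Several of our tools are classical. The algorithm combines predictor–corrector continuation [1] with the order doubling used in Newton's method for power series [5]. The lower bound uses a resisting oracle [18], Blaschke products as in optimal recovery [19], and a potential argument in the style of [11]. The closest analytic results we know concern the zeros of quasi-analytic functions [2, 13, 17] and the exponential loss of accuracy in analytic continuation along a strip [22].

### 1.1. Organization

The rest of this section fixes notation and the model of computation. An algorithm for a general funnel is described in §2 and analyzed in §3. The lower bound, the series criterion, and the result on geometric funnels are proved in §4. Problems with Lipschitz Hessians are treated in §5, and §6 concludes.

### 1.2. Notation

Vector norms are Euclidean, and linear and multilinear maps carry the induced norms. We write $D^jF$ for the $j$th derivative of $F$, $A^+$ for the pseudoinverse of a matrix $A$, and $e_1$ for the first coordinate vector. Logarithms are natural unless a base is shown.

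### 1.3. Preliminaries

Given $f:\mathbb R^N\to\mathbb R$, $c:\mathbb R^N\to\mathbb R^M$, and a starting point $x_0$, consider
$$\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad c(x)=0 .$$
Let $g:=\nabla f$, $J:=Dc$, and $F:=(f,c)$. Stationarity is measured by
$$\chi(x):=\min_{\|(y_0,y)\|=1}\|y_0g(x)+J(x)^Ty\|=\inf_{y\in\mathbb R^M}\frac{\|g(x)+J(x)^Ty\|}{\|(1,y)\|}.$$
This is the relative KKT error of [7, 9]. It is also the $(M+1)$st singular value of $DF(x)$. Throughout, the tolerance $\epsilon$ lies in $(0,1]$.

Smoothness is described by *weights* $1=m_1=m_2\le m_3\le\dots\le\infty$. We require the ratios $\nu_j:=m_j/m_{j+1}$ to be nonincreasing, where $\nu_j:=0$ if $m_{j+1}=\infty$. This logarithmic convexity gives
$$m_j\le m_n^{(j-1)/(n-1)}\quad\text{for } 1\le j\le n,\ n\ge2. \tag{1.1}$$
In particular, $m_n^{1/n}$ is nondecreasing. We also fix an integer $p\ge1$ with $m_{p+1}<\infty$, the order of the derivatives available to a method.

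**Assumption 1.1.** The funnel $\{\theta_k\}_{k\ge0}$ satisfies $0<\theta_0\le1/4$ and $\kappa\theta_k\le\theta_{k+1}\le\theta_k$ for some $\kappa\in(0,1)$ and all $k$.

**Assumption 1.2.** Whenever $m_j<\infty$, the derivative $D^{j-1}F$ exists and is Lipschitz continuous with constant $j!\,m_j$. Moreover, $c(x_0)=0$, and $f(x_0)-f(x)\le\Delta$ whenever $\|c(x)\|\le\theta_0$.

Lipschitz constants of the form $AB^jj!\,m_j$ are reduced to this case by replacing $F$ with $F(\cdot/B)/A$. The weights $(1,1,1,\infty,\dots)$ give the smoothness assumed for phase 2 in [9]. The weights $m_j\equiv1$ give a class of real analytic functions.

**Definition 1.3.** A *funnel method* is a deterministic rule that generates one trial point $x_k$ in each iteration $k\ge1$. If $\|c(x_k)\|\le\theta_k$, then $x_k$ is *admitted* and the method receives $F(x_k),\dots,D^pF(x_k)$. The same information is given at $x_0$. Otherwise, the method learns only that $x_k$ is *rejected*. It *succeeds* in iteration $k$ if $x_k$ is admitted and $\chi(x_k)\le\epsilon$.

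A method may know the weights, the funnel, $\epsilon$, and $\Delta$. We denote by $K(\epsilon,\Delta)$ the least $K$ such that some funnel method succeeds by iteration $K$ on every problem satisfying Assumption 1.2, in all dimensions. If there is no such $K$, then $K(\epsilon,\Delta):=\infty$.

The treatment of rejected points matches Algorithm 1 and the target-following phase 2 of [9]. In both, a trial point outside the funnel fails the acceptance tests, and the amount by which it fails is not used. A method that chooses its funnel adaptively is covered by our lower bounds as long as that funnel stays within $\{\theta_k\}$.

Our results are stated in terms of
$$h(\theta):=\max_{n\ge1}\ \frac1n\Big(\frac{\theta}{m_n}\Big)^{1/n}\qquad\text{and}\qquad S_K:=\sum_{k=1}^K h(\theta_k). \tag{1.2}$$
The maximum exists because its terms tend to zero. The function $h$ is nondecreasing and satisfies $h(2\theta)\le2h(\theta)$. To interpret it, note that a Taylor polynomial of degree $n-1$ has error at most $\theta$ up to distance $(\theta/m_n)^{1/n}$. If about $n$ evaluations suffice to travel this far, then $h(\theta)$ is the best distance per evaluation.

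We call a funnel *geometric* if $\theta_k\le C\beta^k$ for some $C>0$ and $\beta\in(0,1)$.

**Remark 1.4.** In [9], infeasibility is measured by $v=\frac12\|c\|^2$, and the funnel radius is $v_k^{\max}=\frac12\theta_k^2$. Suppose that the singular values of the Jacobians $J_k$ are bounded away from zero, as in the corollary in [9, §3.2].

By the update rules there, a successful iteration retains a fixed fraction of $v_k^{\max}$ and decreases it by at least a constant times $v_k^{\max}-v_{k+1}$. By [9, §3.2], with a bounded number of exceptions, the decrease is also at least a constant times $\|J_{k+1}^Tc_{k+1}\|^{3/2}$. Since $v_{k+1}\le v_0^{\max}$, this is at least a constant times $v_{k+1}$. Together, the two estimates show that the decrease is at least a fixed fraction of $v_k^{\max}$. Runs of unsuccessful iterations have bounded length [9, §3.2], so that funnel is geometric.

## 2. Following a Closing Funnel

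The algorithm proceeds in *sweeps*. A sweep starts from a nearly feasible base point and learns a feasible curve on which $f$ decreases. It then steps along a polynomial approximation of that curve. The essential feature is that an approximation of order $n$ is built from $O(n)$ trial points, all of which lie in the funnel.

### 2.1. Step computation

Let $x_k$ be the base point, and suppose that $\chi(x_k)>\epsilon$. Since $\theta_k\le1/4$, the second term in the maximum defining $h(\theta_k)$ is at least the first. We may therefore choose a maximizer $n\ge2$. Set
$$R:=m_n^{-1/(n-1)},\qquad \tau:=\theta_k/R,\qquad \lambda:=\epsilon^2R/16 .$$
Then
$$R\tau^{1/n}=n\,h(\theta_k)\ge\theta_k=R\tau, \tag{2.1}$$
so $\tau\le1$.

#### 2.1.1. Local coordinates

For $u\in\mathbb R^{M+1}$, define
$$X(u):=x_k+\lambda\,DF(x_k)^+u,\qquad G(u):=\lambda^{-1}\big(F(X(u))-f(x_k)e_1\big).$$
Thus $DG(0)=I$ and $\|G(0)\|=\|c(x_k)\|/\lambda$. The equation $G(u)=-te_1$ says that $X(u)$ is feasible and has objective value $f(x_k)-\lambda t$. A Newton step for this equation is
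$$u\ \leftarrow\ u-DG(u)^{-1}\big(G(u)+te_1\big). \tag{2.2}$$
It uses the single trial point $X(u)$.

#### 2.1.2. Predictors

Define
$$\rho:=\kappa^{16}/2304\qquad\text{and}\qquad r_q:=\rho\,\tau^{1/q}\quad(1\le q\le n),$$
so that $r_1\le\dots\le r_n\le\rho$. A predictor $W_q$ is a vector polynomial of degree less than $q$ that approximates the solution of $G(u)=-te_1$ for $t\in[0,r_q]$. Each predictor supplies starting points for Newton's method, and interpolating the results gives the next predictor.

### 2.2. Algorithm statement

**Algorithm 1.** Set $k\leftarrow0$.

1. If $\chi(x_k)\le\epsilon$, return $x_k$.
2. Define the quantities of §2.1 for the base point $x_k$. Set $q\leftarrow1$ and $W_1\leftarrow0$.
3. While $q<n$, perform the following *pass*.
   - Set $q'\leftarrow\min\{2q,n\}$ and $t_i\leftarrow ir_q/q'$ for $i=1,\dots,q'$.
   - For each $i$, obtain $u_i$ from $W_q(t_i)$ by two steps (2.2) with $t=t_i$.
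   - Let $W_{q'}$ be the polynomial of degree less than $q'$ with $W_{q'}(t_i)=u_i$ for all $i$. Set $q\leftarrow q'$.
4. Submit the trial point $X(W_n(r_n))$, let $k$ be its iteration index, and go to Step 1.

## 3. Convergence and Complexity Analysis for Algorithm 1

In the next three lemmas, we consider one sweep whose base point satisfies
$$\|c(x_k)\|\le\rho\,\epsilon^2\theta_k/16,\qquad\text{or equivalently}\qquad\|G(0)\|\le r_1 . \tag{3.1}$$
By (1.1) and $\|DF(x_k)^+\|\le1/\epsilon$, for $2\le j\le n$ the derivative $D^{j-1}G$ has Lipschitz constant at most
$$j!\,m_j\lambda^{j-1}\epsilon^{-j}\le j!\,16^{1-j}. \tag{3.2}$$
In particular, $DG$ has Lipschitz constant $1/8$, and $\|DG(u)-I\|\le\|u\|/8$.

The first lemma shows that the feasible curve exists and is close to polynomials.

**Lemma 3.1.** *For $t\in[0,1/4]$, the equation $G(u)=-te_1$ has a unique solution $u(t)$ in the closed unit ball. For each $q\in\{1,\dots,n\}$ there is a polynomial $U_q$ of degree less than $q$ such that, for all $r\in[r_1,1/8]$ and $t\in[0,r]$,*
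$$\|u(t)\|\le4r\qquad\text{and}\qquad\|u(t)-U_q(t)\|\le3(4r)^q .$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $n-1$, extended to $\mathbb C^{M+1}$. Complexifying a $j$-linear map multiplies its norm by at most $2^{j/2}$, which is at most $2^{j-1}$ for $j\ge2$. By (3.2), on the complex unit ball,
$$\|DP-I\|\le\sum_{j\ge2}j\,8^{1-j}=\tfrac{15}{49}<\tfrac12 .$$
Consider the map $u\mapsto u-G(u)-te_1$ for real $t$ and the map $u\mapsto u-P(u)-te_1$ for complex $t$, with $|t|\le1/4$. They have Lipschitz constant $1/2$ on the real and complex unit balls, respectively. Their values at $0$ have norm at most $|t|+r_1\le1/2$. Hence they have unique fixed points $u(t)$ and $\hat u(t)$ in these balls, each of norm at most $2(|t|+r_1)$.

The function $\hat u$ is the uniform limit of the fixed-point iterates started at $0$, which are real polynomials in $t$. It is therefore holomorphic for $|t|<1/4$, real for real $t$, and bounded by $1$. Let $U_q$ be its Taylor polynomial of degree $q-1$. For $t\in[0,r]$, Cauchy's estimates give
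$$\|\hat u(t)-U_q(t)\|\le\sum_{j\ge q}(4r)^j\le2(4r)^q.$$
Finally, $G(u(t))=P(\hat u(t))$, so (3.2) and Taylor's theorem yield
$$\|u(t)-\hat u(t)\|\le2\|P(\hat u(t))-G(\hat u(t))\|\le2\cdot16^{1-n}(4r)^n\le(4r)^q .\qquad\square$$

If $\|u-u(t)\|\le1$, then $\|DG-I\|\le1/4$ on the segment from $u$ to $u(t)$. The result $u^+$ of (2.2) is then well defined, and the usual estimates give
$$\|u^+-u(t)\|\le\|u-u(t)\|^2\qquad\text{and}\qquad\|G(u)+te_1\|\le2\|u-u(t)\|. \tag{3.3}$$

We next bound the error of the predictors. For the moment we analyze the recursion in Step 3 as though all evaluations were available. Lemma 3.3 confirms that they are.

**Lemma 3.2.** *Every predictor of the sweep satisfies*
$$\|W_q(t)-u(t)\|\le(24r_q)^q=\tau(24\rho)^q\qquad\text{for all } t\in[0,r_q].$$

*Proof.* For $q=1$, this follows from Lemma 3.1. Suppose that it holds for some $q<n$, and write $r:=r_q$ and $r':=r_{q'}$. By (3.3), $q'\le2q$, and $576r\le1$,
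$$\|u_i-u(t_i)\|\le(24r)^{4q}\le(24r)^{2q'}\le r^{q'} .$$
With Lemma 3.1, this gives $\|u_i-U_{q'}(t_i)\|\le4(4r)^{q'}$.

Let $\ell_i$ be the Lagrange basis polynomials for the nodes $t_i$. We use the inequality $j^j/j!\le e^{j-1}$. For $t\in[0,r']$,
$$\sum_{i=1}^{q'}|\ell_i(t)|\le\Big(\frac{q'r'}{r}\Big)^{q'-1}\sum_{i=1}^{q'}\frac1{(i-1)!\,(q'-i)!}\le\Big(\frac{2er'}{r}\Big)^{q'-1}\le\frac16\Big(\frac{6r'}r\Big)^{q'} .$$
Interpolation reproduces $U_{q'}$, so $\|W_{q'}(t)-U_{q'}(t)\|\le\frac23(24r')^{q'}$. By Lemma 3.1 and $q'\ge2$, we also have $\|U_{q'}(t)-u(t)\|\le\frac1{12}(24r')^{q'}$. Adding these bounds completes the induction. $\square$

The following lemma shows that a sweep stays in the funnel, and measures its progress.

**Lemma 3.3.** *The sweep uses at most $8n$ trial points, all of which are admitted. Its last point $x_{k'}$ satisfies the first inequality in (3.1) with $k'$ in place of $k$, and*
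$$f(x_k)-f(x_{k'})\ge\frac{\rho\,\epsilon^2}{256}\,(S_{k'}-S_k).$$

*Proof.* The passes start with $q=1,2,4,\dots$, and each uses at most $4q$ trial points. At most $8q-4$ points have thus been used by the end of the pass that starts with $q$. In particular, $k'-k\le8n$.

By Lemma 3.2 and (3.3), each trial point of that pass has constraint violation at most
$$2\lambda\tau(24\rho)^q=\tfrac18\epsilon^2\theta_k(24\rho)^q\le\kappa^{8q}\theta_k\le\theta_{k+8q}.$$
It is therefore admitted.

For the last point, note that $24\rho=\kappa^8\cdot\kappa^8/96$ and $n\ge2$. Hence
$$\|G(W_n(r_n))+r_ne_1\|\le2\tau(24\rho)^n\le\tfrac12\kappa^{8n}\rho\tau\le\tfrac12r_n .$$
The constraint components give $\|c(x_{k'})\|\le\rho\epsilon^2\kappa^{8n}\theta_k/32$. This implies that $x_{k'}$ is admitted and satisfies (3.1). The objective component and (2.1) give
$$f(x_k)-f(x_{k'})\ge\tfrac12\lambda r_n=\tfrac1{32}\rho\,\epsilon^2\,n\,h(\theta_k).$$
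The result follows because $S_{k'}-S_k\le8n\,h(\theta_k)$. $\square$

Summing over sweeps gives the upper bound.

**Theorem 3.4.** *Under Assumptions 1.1 and 1.2, Algorithm 1 never generates a rejected point. If*
$$S_K>2^{20}\kappa^{-16}\Delta\,\epsilon^{-2},$$
*then it succeeds before iteration $K$.*

*Proof.* Condition (3.1) holds at $x_0$. By Lemma 3.3 and induction, it holds at every base point $x_k$, and
$$S_k\le\frac{256\,\Delta}{\rho\,\epsilon^2}\le2^{20}\kappa^{-16}\Delta\,\epsilon^{-2}.$$
All base indices are therefore less than $K$. They increase strictly, so the algorithm must return in Step 1. $\square$

The proof uses only (3.1) at $x_0$, so exact initial feasibility is not needed.

## 4. Lower Bounds: When the Funnel Closes Too Quickly

In our hard problems, the feasible set is a curve along which a method must travel a long way. Whenever the method tries to advance too far, we bend the curve away from its trial point while preserving all earlier answers.

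The constructions use $b(\zeta):=\tanh(\pi\zeta/4)$. We have $b=(1-E)/(1+E)$ with $E=e^{-\pi\zeta/2}$, and $\operatorname{Re}E\ge0$ on the strip $|\operatorname{Im}\zeta|\le1$. Thus $b$ is holomorphic on this strip, where
$$|b(\zeta)|\le1,\qquad|1-b(\zeta)|\le2e^{-\pi\operatorname{Re}\zeta/2},\qquad|1+b(\zeta)|\le2e^{\pi\operatorname{Re}\zeta/2}. \tag{4.1}$$
Also, the identity $\int_0^\infty\log\tanh s\,ds=-\pi^2/8$ gives $\int_0^\infty\log b(s)\,ds=-\pi/2$.

### 4.1. A family of hard problems

Call $\phi:\mathbb R\to\mathbb R^M$ *tame* if $\phi(0)=0$ and $\phi^{(j-1)}$ is Lipschitz continuous with constant $j!\,m_j/4$ whenever $m_j<\infty$. Let $\epsilon\le1/48$ and $L:=\Delta/(6\epsilon)\ge1$. For $x=(t,z)\in\mathbb R\times\mathbb R^M$, define
$$f(t,z):=-6\epsilon\int_0^t\big(1-b(s/L)\big)\,ds,\qquad c(t,z):=\tfrac12z-\phi(t),\qquad x_0:=0. \tag{4.2}$$
The objective is convex and does not depend on $\phi$. All singular values of $J$ are at least $1/2$.

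**Lemma 4.1.** *If $\phi$ is tame, then (4.2) satisfies Assumption 1.2, and $\chi(t,z)>\epsilon$ whenever $t\le L$.*

*Proof.* Regard $f$ as a function of $t$. By (4.1) and Cauchy's estimates, $|f^{(j)}|\le12\epsilon(j-1)!\le j!/4$ for $j\ge1$. Adding the contributions of $f$, $z/2$, and $\phi$ gives the required Lipschitz constants. Moreover, $f(0)-\inf f=6\epsilon L(4/\pi)\log2\le\Delta$.

Suppose that $\chi(t,z)\le\epsilon$. Then some unit vector $(y_0,y)$ satisfies
$$\big(y_0f'(t)-\phi'(t)^Ty\big)^2+\tfrac14\|y\|^2\le\epsilon^2 .$$
It follows that $\|y\|\le2\epsilon$, $|y_0|\ge3/4$, and $|y_0f'(t)|\le3\epsilon/2$. Thus $|f'(t)|\le2\epsilon$. For $t\le L$, however, $|f'(t)|\ge6\epsilon(1-\tanh(\pi/4))>2\epsilon$. $\square$

The next lemma constructs a single bend. It explains why the function $h$ also governs the lower bound. Put
$$\Gamma:=1440\,(p+1)\,e^{\pi(p+1)+2}.$$

**Lemma 4.2.** *Let $\vartheta>0$, $\eta\ge\Gamma h(\vartheta)$, and $T\in\mathbb R$. Let $\mathcal I$ be a finite set of positive integers, and let $s_i\le T-i\eta$ for $i\in\mathcal I$. Then there is a real analytic function $\psi:\mathbb R\to\mathbb R$ such that*

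*(i) $\psi$ and its first $p$ derivatives vanish at every $s_i$;*

*(ii) $\psi(t)\ge\vartheta$ for all $t\ge T$; and*

*(iii) $|\psi^{(j)}(t)|\le\frac1{36}\,j!\,m_j\exp\big(-\sqrt{3|t-T|/\eta}\,\big)$ for all $j\ge1$ and $t\in\mathbb R$.*

*Proof.* Let $n$ be the least positive integer with $\nu_n\le(n+1)\eta$, and set $w:=\max\{\nu_n,n\eta\}$. Then $n\eta\le w\le2n\eta$. If $n\ge2$, minimality gives $\nu_{n-1}>n\eta$. Thus $m_n<\infty$, $w\le\nu_j$ for $j<n$, and $w\ge\nu_j$ for $j\ge n$. It follows that $m_jw^j$ is smallest at $j=n$. By (1.2),
$$m_jw^j\ge m_nw^n\ge m_n(n\eta)^n\ge\Gamma^n\vartheta\qquad\text{for all }j\ge1. \tag{4.3}$$

With $A:=2\vartheta e^{\pi(p+1)n}$, define
$$\psi(t):=A\cdot\frac{1+b((t-T)/w)}2\cdot\prod_{i\in\mathcal I}b\Big(\frac{t-s_i}w\Big)^{p+1}.$$
Property (i) is immediate. Since $\log b$ is negative and increasing on $(0,\infty)$, for $t\ge T$ we have
$$\sum_{i\in\mathcal I}\log b\Big(\frac{t-s_i}w\Big)\ge\sum_{i\ge1}\log b\Big(\frac{i\eta}w\Big)\ge-\frac{\pi w}{2\eta}\ge-\pi n .$$
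This proves (ii).

For (iii), first take complex $t$ with $|\operatorname{Im}t|\le w$, and put $\xi:=(\operatorname{Re}t-T)/w$. Each factor of $\psi/A$ has modulus at most one. Therefore $|1-\psi/A|$ is at most the sum of the distances of the factors from one. By (4.1), $|\psi(t)|\le Ae^{\pi\xi/2}$ and
$$|\psi(t)-A|\le Ae^{-\pi\xi/2}\Big(1+2(p+1)\sum_{i\ge1}e^{-\pi i\eta/(2w)}\Big)\le4(p+1)nAe^{-\pi\xi/2}.$$

Now let $t$ be real, and put $d:=|t-T|/\eta$. Apply Cauchy's estimate on the disc of radius $w$ about $t$, using $\psi$ if $t\le T$ and $\psi-A$ otherwise. Since $4e^{\pi/2}\le20$ and $w\le2n\eta$,
$$|\psi^{(j)}(t)|\le20(p+1)nA\,j!\,w^{-j}e^{-3d/(4n)} .$$
Substituting (4.3) and the values of $A$ and $\Gamma$ gives
$$|\psi^{(j)}(t)|\le\tfrac1{36}\,j!\,m_j\,ne^{-2n}e^{-3d/(4n)}\le\tfrac1{36}\,j!\,m_j\,e^{-n-3d/(4n)} .$$
Finally, $n+3d/(4n)\ge\sqrt{3d}$. $\square$

Many bends will be added together. The following choice of locations keeps their sum tame.

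**Lemma 4.3.** *Let $\{a_k\}_{k\ge1}$ be positive and nonincreasing, and define*
$$\eta_k:=\frac2{k(k+1)}\sum_{i=1}^kia_i,\qquad T_0:=0,\qquad T_k:=T_{k-1}+\eta_k .$$
*Then $\{\eta_k\}$ is nonincreasing, $\eta_k\ge a_k$, and $T_k\le2\sum_{i\le k}a_i$. Moreover,*
$$\sum_{k\ge1}\exp\big(-\sqrt{3|t-T_k|/\eta_k}\,\big)\le9\qquad\text{for all }t\in\mathbb R .$$

*Proof.* The first two claims hold because $\eta_k$ is a running weighted average of a nonincreasing sequence. The third follows from $\sum_{k\ge i}1/(k(k+1))=1/i$.

Since $k(k+1)\eta_k$ is increasing, for $l\ge k\ge1$ we have
$$T_l-T_k\ge\eta_k\frac{k(l-k)}{l+1}\ge\frac{\eta_k}3\min\{k,l-k\}.$$
Given $t$, let $l$ be the number of indices $k\ge1$ with $T_k\le t$. If $l=\infty$, the $k$th term of the sum is at most $e^{-\sqrt k}$. Suppose that $l<\infty$. For $k\le l$, the term is at most $e^{-\sqrt k}+e^{-\sqrt{l-k}}$. For $k>l$, we have $T_k-t\ge T_k-T_{l+1}\ge(k-l-1)\eta_k$, so the term is at most $e^{-\sqrt{k-l-1}}$. In all cases, the sum is at most $3\sum_{i\ge0}e^{-\sqrt i}\le9$. $\square$

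### 4.2. Complexity analysis for an arbitrary funnel method

A new bend might move the curve onto a point that was rejected earlier. We prevent this by choosing the direction of each bend with Newton's shell theorem [16, Theorem 9.7]. It states that, if $M\ge3$ and $\omega$ is uniformly distributed on the unit sphere of $\mathbb R^M$, then
$$\mathbb E\,\|a-s\omega\|^{2-M}=\max\{\|a\|,|s|\}^{2-M} \tag{4.4}$$
for all $a\in\mathbb R^M$ and $s\in\mathbb R$ that are not both zero.

**Lemma 4.4.** *Let $1\le K\le\infty$ and $M\ge3$. Let $\{\vartheta_k\}_{k\ge1}$ be positive and nonincreasing, with*
$$\Sigma:=\sum_{k=1}^K(\theta_k/\vartheta_k)^{M-2}<1 .$$
*For every funnel method there is a tame $\phi$ such that, on problem (4.2), every admitted point $x_k=(t_k,z_k)$ with $k\le K$ satisfies*
$$t_k\le2\Gamma\sum_{i=1}^kh(\vartheta_i).$$

*Proof.* Apply Lemma 4.3 with $a_k:=\Gamma h(\vartheta_k)$. Call an index $k$ *near* if $t_k\le T_k$, and *far* otherwise. The index $0$ is near. It suffices to construct a tame $\phi$ for which all far points are rejected.

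Set $\phi_0:=0$ and answer at $x_0$ accordingly. In iteration $k\le K$, proceed as follows.

**Case 1: $k$ is near.** Set $\phi_k:=\phi_{k-1}$, and give the correct answer for the problem defined by $\phi_k$.

**Case 2: $k$ is far.** Answer that $x_k$ is rejected. Each near index $j<k$ satisfies $t_j\le T_j\le T_k-(k-j)\eta_k$. Apply Lemma 4.2 with $(\vartheta,\eta,T)=(\vartheta_k,\eta_k,T_k)$ and $s_{k-j}:=t_j$ for these indices, and call the resulting function $\psi_k$. Set $\phi_k:=\phi_{k-1}+\psi_k\omega_k$, with a unit vector $\omega_k$ chosen below.

Define the potential
$$\Phi_k:=\sum_{j\le k,\ j\text{ far}}\Big(\frac{\theta_j}{\|z_j/2-\phi_k(t_j)\|}\Big)^{M-2}.$$
In Case 1, $\Phi_k=\Phi_{k-1}$. In Case 2, average $\Phi_k$ over $\omega_k$. By (4.4), the mean of each old term is at most its previous value. The mean of the new term is at most $(\theta_k/\vartheta_k)^{M-2}$, since $\psi_k(t_k)\ge\vartheta_k$. We can therefore choose $\omega_k$ so that
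$$\Phi_k\le\Phi_{k-1}+(\theta_k/\vartheta_k)^{M-2}.$$
Thus $\Phi_k\le\Sigma$ for all $k$, and hence
$$\|z_j/2-\phi_k(t_j)\|\ge\Sigma^{-1/(M-2)}\theta_j\qquad\text{for all far }j\le k. \tag{4.5}$$

By Lemmas 4.2(iii) and 4.3,
$$\sum_{k\text{ far}}|\psi_k^{(j)}(t)|\le\tfrac14\,j!\,m_j\qquad\text{for all }j\ge1\text{ and }t\in\mathbb R .$$
Also, $\psi_k(0)=0$. Every $\phi_k$ is therefore tame. If $K<\infty$, let $\phi:=\phi_K$.

If $K=\infty$, integrating the bound for $j=1$ shows that $\phi_k$ converges pointwise to a function $\phi$. Whenever $m_j<\infty$, the Arzelà–Ascoli theorem shows that the derivatives of order less than $j$ converge locally uniformly. Hence $\phi$ is tame. Since $m_{p+1}<\infty$, the derivatives up to order $p$ converge.

It remains to check that all answers are correct for $\phi$. At a near index $j$, every later bend vanishes at $t_j$ together with its first $p$ derivatives, so the answer is unchanged. At a far index $j$, inequality (4.5) gives $\|c(x_j)\|\ge\Sigma^{-1/(M-2)}\theta_j>\theta_j$, so the point is indeed rejected. $\square$

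We can now prove the counterpart of Theorem 3.4.

**Theorem 4.5.** *Let $\epsilon\le1/48$ and $\Delta\ge6\epsilon$, and let $K\ge1$ be an integer with*
$$S_K\le\frac{\Delta}{24\,\Gamma\epsilon}.$$
*For every funnel method there is a problem satisfying Assumption 1.2, with $M=3+\lceil\log_2K\rceil$ and $N=M+1$, on which the method does not succeed by iteration $K$.*

*Proof.* Apply Lemma 4.4 with $\vartheta_k:=2\theta_k$, for which $\Sigma=K2^{2-M}\le1/2$. Every admitted point with $k\le K$ has $t_k\le4\Gamma S_K\le L$. The result follows from Lemma 4.1. $\square$

Since $\|g+J^Ty\|\ge\chi$ for every $y$, the same lower bound holds for the unscaled KKT error.

### 4.3. The series criterion and geometric funnels

The two bounds combine to give our main result.

**Theorem 4.6.** *Under Assumption 1.1, $K(\epsilon,\Delta)$ is finite for all $\epsilon\in(0,1]$ and $\Delta>0$ if and only if*
$$\sum_{k=1}^\infty h(\theta_k)=\infty .$$
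*If the series converges, then for each $\Delta>0$ one has $K(\epsilon,\Delta)=\infty$ for all sufficiently small $\epsilon$.*

*Proof.* If the series diverges, Theorem 3.4 applies for some $K$. If it converges and $\epsilon$ is small enough, Theorem 4.5 applies for every $K$. $\square$

The criterion does not depend on $p$. It is the smoothness of the problem that determines which funnels can be followed, however many derivatives are evaluated. The table lists the standard classes. In its last two rows, the order of $h$ follows by maximizing $n^{-s}\theta^{1/n}$, with $s=1$ in the analytic case.

| Class | Weights | Order of $h(\theta)$ | Criterion |
|---|---|---|---|
| Lipschitz derivatives up to order $q-1$ | $1$ for $j\le q$, then $\infty$ | $\theta^{1/q}$ | $\sum_k\theta_k^{1/q}=\infty$ |
| Gevrey of order $s>1$ | $((j-1)!)^{s-1}$ | $(\log\frac1\theta)^{-s}$ | $\sum_k(\log\frac1{\theta_k})^{-s}=\infty$ |
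| Analytic | $1$ | $(\log\frac1\theta)^{-1}$ | $\sum_k(\log\frac1{\theta_k})^{-1}=\infty$ |

We turn to geometric funnels. For finite weights, consider the smooth functions on $\mathbb R$ whose $j$th derivatives are bounded by $AB^jj!\,m_j$ for some $A$ and $B$. This class is *quasi-analytic* if each of its members is determined by its Taylor series at one point. By the Denjoy–Carleman theorem [20, Theorem 19.11], this holds if and only if
$$\sum_{n\ge1}\alpha_n=\infty,\qquad\text{where }\alpha_n:=\frac1{n\,m_n^{1/n}} . \tag{4.6}$$
If some weight is infinite, then (4.6) fails and the class is not quasi-analytic.

**Theorem 4.7.** *Let the funnel be geometric and satisfy Assumption 1.1, and let $\epsilon\le1/48$.*

*(i) If the class is quasi-analytic, then Algorithm 1 succeeds on every problem satisfying Assumption 1.2.*

*(ii) If the class is not quasi-analytic and $\Delta/\epsilon$ is sufficiently large, then for every funnel method there is such a problem, with four variables and three constraints, on which the method never succeeds.*

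*(iii) There are $C_1,C_2>0$, depending only on the funnel and $p$, such that the following holds for sufficiently large $\Delta/\epsilon$. For every class, $K(\epsilon,\Delta)\ge\exp(C_1\Delta/\epsilon)$. For the analytic class, $K(\epsilon,\Delta)\le\exp(C_2\Delta/\epsilon^2)$.*

*Proof.* Since $\theta_k\ge\theta_0\kappa^k$, taking $n=k$ in (1.2) gives
$$h(\theta_k)\ge\theta_0\kappa\,\alpha_k. \tag{4.7}$$
Part (i) follows from (4.6) and Theorem 3.4.

For part (ii), let $\theta_k\le C\beta^k$ and $\gamma:=\sqrt\beta$. Set $\vartheta_k:=C'\gamma^k$, with $C'\ge1$ so large that $\sum_{k\ge1}\theta_k/\vartheta_k<1$. The sequence $\{\alpha_n\}$ is nonincreasing. Grouping the indices $n$ into the ranges $[2^l,2^{l+1})$, we obtain
$$\sum_{k\ge1}h(\vartheta_k)\le C'\sum_{k\ge1}\sum_{l\ge0}\gamma^{k/2^{l+1}}\alpha_{2^l}\le\frac{2C'}{\log(1/\gamma)}\sum_{l\ge0}2^l\alpha_{2^l}.$$
The last series converges by Cauchy's condensation test, because (4.6) fails. Apply Lemma 4.4 with $K=\infty$ and $M=3$. Once $L\ge\max\{1,2\Gamma\sum_kh(\vartheta_k)\}$, Lemma 4.1 shows that the method never succeeds.

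For part (iii), the inequality $m_n\ge1$ gives $h(\theta)\le1/(e\log(1/\theta))$ for $\theta<1$. Thus $S_K=O(1+\log K)$, and Theorem 4.5 gives the lower bound. In the analytic class, (4.7) gives $S_K\ge\theta_0\kappa\log K$, and Theorem 3.4 gives the upper bound. $\square$

## 5. Lipschitz Hessians: Obtaining Sharp Bounds

Theorems 3.4 and 4.5 agree in their dependence on $S_K$ and $\Delta$, but differ by a factor of order $1/\epsilon$. We now close this gap for constant and polynomial funnels in the setting of [9]. Throughout this section, the weights are $(1,1,1,\infty,\dots)$ and $p=2$. In particular, $h(\theta)\le\theta^{1/3}$ for $\theta\le1$.

With second derivatives available, one can trace a curve on the quadratic model of $F$ without further evaluations. Define
$$\delta_k:=\tfrac14\sqrt\kappa\,\min\{\theta_k^{1/3},\epsilon^{1/2}\}.$$

**Algorithm 2.** For $k=1,2,\dots$, perform the following steps.

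1. If $\chi(x_{k-1})\le\epsilon$, return $x_{k-1}$.
2. Let $Q(s)$ be the second-order Taylor polynomial of $F(x_{k-1}+s)$, and set $d\leftarrow(\epsilon\delta_k/4,\ c(x_{k-1}))$.
3. Follow the solution of $\dot s(t)=-DQ(s(t))^+d$ with $s(0)=0$. Stop at the first time $\bar t$ at which either $\bar t=1$ or the $(M+1)$st singular value of $DQ(s(\bar t))$ equals $\epsilon/2$.
4. Submit $x_k\leftarrow x_{k-1}+s(\bar t)$.

The next lemma bounds its number of iterations in any funnel.

**Lemma 5.1.** *Under Assumptions 1.1 and 1.2, all trial points of Algorithm 2 are admitted. If it has not succeeded by iteration $K$, then*
$$\sum_{k=1}^K\min\{\theta_k^{1/3},\epsilon^{1/2}\}\le\frac{32\,\Delta}{\sqrt\kappa\,\epsilon}. \tag{5.1}$$

*Proof.* Assume inductively that $\|c(x_{k-1})\|\le\delta_{k-1}^3$, which holds for $k=1$. Since
$$\delta_k^3\le\delta_{k-1}^3\le\delta_k^3/\kappa\le\epsilon\delta_k/16,$$
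we have $\|d\|\le\epsilon\delta_k/2$. Until the stopping time, the vector field in Step 3 is smooth and has norm at most $\delta_k$. Hence the solution exists up to that time, and $\|s(\bar t)\|\le\delta_k$. Along it, $Q(s(t))=F(x_{k-1})-td$. Taylor's theorem gives
$$\|F(x_k)-Q(s(\bar t))\|\le\delta_k^3,\qquad\|DF(x_k)-DQ(s(\bar t))\|\le3\delta_k^2<\epsilon/2 .$$
It follows that $\|c(x_k)\|\le\delta_{k-1}^3+\delta_k^3\le\theta_k$, so $x_k$ is admitted.

If the singular value in Step 3 has reached $\epsilon/2$, then $\chi(x_k)\le\epsilon$ and the method succeeds. Otherwise $\bar t=1$. In that case $\|c(x_k)\|\le\delta_k^3$, which continues the induction, and
$$f(x_{k-1})-f(x_k)\ge\epsilon\delta_k/4-\delta_k^3\ge\epsilon\delta_k/8 .$$
Summing over $k$ proves (5.1). $\square$

For wide funnels, we use the following result of Carmon, Duchi, Hinder, and Sidford [6, §§3–4]. There is an absolute constant $\ell$ such that, for every integer $n\ge1$ and every deterministic algorithm that queries derivatives, some smooth function $\bar f$ on a Euclidean space has these properties:

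- $\bar f(0)-\inf\bar f\le12n$, and $\|\nabla\bar f\|\le23\sqrt n$ everywhere;
- $\nabla\bar f$ and $\nabla^2\bar f$ are Lipschitz continuous with constant $\ell$;
- $\|\nabla\bar f\|>1$ at the first $n$ query points.

**Theorem 5.2.** *Fix $\Delta>0$. The following hold for all sufficiently small $\epsilon$.*

*(i) If $\theta_k=\epsilon_{feas}$ for all $k$, then, uniformly in $\epsilon_{feas}\in(0,1/4]$,*
$$K(\epsilon,\Delta)=\Theta\big(\epsilon^{-3/2}+\epsilon^{-1}\epsilon_{feas}^{-1/3}\big).$$

*(ii) If $\theta_k=\theta_0(k+1)^{-a}$ for fixed $\theta_0\in(0,1/4]$ and $a>0$, then*
$$K(\epsilon,\Delta)=\begin{cases}\Theta(\epsilon^{-3/2})&\text{if }a\le1,\\ \Theta(\epsilon^{-3/(3-a)})&\text{if }1<a<3,\\ \exp(\Theta(1/\epsilon))&\text{if }a=3,\\ \infty&\text{if }a>3.\end{cases}$$

*Proof.* We first show that $K(\epsilon,\Delta)=\Omega(\epsilon^{-3/2})$ for every funnel. Put $\sigma:=\sqrt{\ell\epsilon}$ and $n:=\lfloor\Delta/(12\epsilon\sigma)\rfloor$, and consider
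$$f(\xi,z):=\epsilon\sigma\bar f(\xi/\sigma),\qquad c(\xi,z):=z\in\mathbb R,\qquad x_0:=0 .$$
A funnel method for this problem defines a deterministic algorithm for $\bar f$, so we may choose $\bar f$ as above. Then $f(0)-\inf f\le\Delta$ and $\|\nabla f\|\le23\epsilon\sqrt n=O(\epsilon^{1/4})$. The gradient and Hessian of $f$ have Lipschitz constants $\sigma$ and $1$. Thus Assumption 1.2 holds for small $\epsilon$. At the first $n$ points, $\chi=\min\{\|\nabla f\|,1\}>\epsilon$, which proves the claim.

For part (i), we have $S_K\le K\epsilon_{feas}^{1/3}$. Theorem 4.5 therefore gives the lower bound $\Omega(\epsilon^{-1}\epsilon_{feas}^{-1/3})$. The upper bound is Lemma 5.1 with $\kappa=1/2$.

For part (ii), take $\kappa=2^{-a}$. The sum $S_K$ is $O(K^{1-a/3})$ if $a<3$, is $O(1+\log K)$ if $a=3$, and is bounded if $a>3$. The remaining lower bounds follow from Theorem 4.5.

If $a<3$, the left-hand side of (5.1) is at least $K\min\{\theta_K^{1/3},\epsilon^{1/2}\}$. This gives $K=O(\epsilon^{-3/2}+\epsilon^{-3/(3-a)})$. If $a=3$, its terms equal $\theta_0^{1/3}/(k+1)$ for $k\ge\epsilon^{-1/2}$. This gives $K\le\exp(O(1/\epsilon))$. $\square$

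A fixed funnel thus costs nothing in order of complexity exactly when its width is at least of order $\epsilon^{3/2}$. For $\epsilon_{feas}=\epsilon^2$, for example, the complexity is $\Theta(\epsilon^{-5/3})$, whereas the bound in [7, 9] is $O(\epsilon^{-5/2})$.

**Remark 5.3.** The upper bound in part (i) holds from any $x_0$ with $\|c(x_0)\|\le\epsilon_{feas}/2$, so the method can serve as a phase 2. Write $\delta$ for the constant value of $\delta_k$. In the definition of $d$, replace $c(x_{k-1})$ by its projection onto the ball of radius $\epsilon\delta/4$ about the origin. Then $\|d\|\le\epsilon\delta/2$ still holds. A step with $\bar t=1$ gives $\|c(x_k)\|\le\max\{\|c(x_{k-1})\|,\delta^3\}$. A final, shorter step increases $\|c\|$ by at most $\delta^3\le\epsilon_{feas}/2$. The rest of the proof of Lemma 5.1 is unchanged.

## 6. Conclusion

The rate at which a trust funnel may close has been characterized by the divergence of one series. For geometric funnels, such as the phase 1 funnel of [9] under full rank, the dividing line is quasi-analyticity. With Lipschitz Hessians, a bound on $\|c\|$ can decay like $1/k$ at no cost in the order of complexity. Faster polynomial decay is more expensive, and decay like $k^{-a}$ with $a>3$ rules out any worst-case guarantee.

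These results count evaluations in exact arithmetic. The algorithms use known derivative bounds, and Algorithm 2 traces a model curve exactly, so they are not proposed as practical solvers. The lower bounds concern deterministic methods that discard rejected points. They apply to second-order corrections only if the points being corrected also lie in the funnel under consideration. For general smoothness classes, the exact dependence on $\epsilon$ between the bounds of Theorems 3.4 and 4.5 remains open.
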